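# The Cost of Staleness in Asynchronous Federated Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (AFL) with differential privacy (DP), edge servers send perturbed updates computed from out-of-date models. Consider smooth convex losses, $T$ iterations, mini-batch size $b$ and staleness $\tau$. Li, Yang, Ren and Zhao bounded the error by a noise term plus a staleness term of order $\tau^2\log T/T$. Later work on delayed gradients lowers the second term to $\tau^2/T^2$. We give a private algorithm whose staleness term is $O(\tau^2/(bT^2))$, for all $T\gtrsim\tau(\log\log b)^2$. Its samples, upload size and privacy level are unchanged, and its noise term has the same order. A single-stage version has staleness term $O(\sigma\tau/(\sqrt b\,T))$ regardless of smoothness, where $\sigma^2$ is the gradient variance. We also show that in high dimension no private protocol, whatever its edges compute from their mini-batches, improves the smaller of these two terms by more than a factor $O(\min\{b,\log(T/\tau)\}^2)$.

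## 1 Introduction

Federated learning trains a common model on data held by many edge servers. Two difficulties arise together. The edges run at different speeds, so a Cloud server that does not wait for them receives stale updates. The updates also reveal information about the training samples, so they must be randomized before they leave the edge.

Li, Yang, Ren and Zhao [1] analyzed these effects jointly. In their algorithm AUDP, each edge uploads a noisy mini-batch gradient. With the constants of the loss suppressed, they summarize their main result [1, Theorem 2] as the error bound

$$O\Big(\sqrt{\Delta_b/T}+\tau_{max}^2\log T/T\Big).$$

Here $\Delta_b$ is the variance of one upload, due to both sampling and privacy noise. A noisy gradient is still unbiased, so later results on delayed gradients also apply. The strongest we know, by Attia, Gaash and Koren [2], has staleness term $\tau^2/T^2$, where $\tau$ need only bound the median delay.

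Neither staleness term improves with the mini-batch size. An edge holding $b$ samples could do more than evaluate one gradient, but the result of a long local computation is sensitive to each sample and needs more noise. We show that this extra noise can be removed at constant-factor cost, and that the resulting gain is nearly the largest possible. Our contributions are the following, where $L$ is the smoothness constant and $R$ bounds the initial distance to a minimizer.

1. We propose a multi-stage private algorithm with expected error
$$O\bigg(\frac{LR^2\tau^2}{b\,T^2}+R\sqrt{\frac{\Delta_b}{T}}\bigg)$$
under the assumptions of [1] (Theorem 3). The staleness term is $b$ times smaller than that of [2], and no logarithms are hidden.
2. We show that one stage has error $O\big(\sigma R\tau/(\sqrt b\,T)+R\sqrt{\Delta_b/T}\big)$, with no dependence on $L$ (Theorem 2).
3. We prove a lower bound for all private protocols in this model, with unrestricted local computation and messages (Theorem 4). In high dimension it matches the smaller staleness term up to a factor $O(\min\{b,\log(T/\tau)\}^2)$.

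Section 2 discusses earlier work. Sections 3 and 4 fix the system and privacy models. Sections 5 and 6 present the single-stage and multi-stage algorithms. Section 7 gives the lower bounds, and Section 8 concludes. The longer proofs are in Appendix A.

## 2 Related Work

For delayed stochastic gradients, a staleness term of order $\tau/T$ was proved in [3], [4]. Acceleration was obtained by collecting several gradients at one point and discarding stale ones [5], [2], and we use the same device. These results need less than [1] assumes: they do not require each sample loss to be convex and smooth. Our gain comes from using that structure.

For synchronous private learning without a trusted server, Lowy and Razaviyayn [6] determined the optimal statistical error up to logarithms. Gao et al. [7] attain it even for heterogeneous data. Their round complexities correspond to optimization errors of order $1/D^2$ for smooth losses and $1/D$ for nonsmooth losses after $D$ rounds. These errors do not decrease with the local sample size.

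Without privacy, local samples are known to save communication. Examples are DANE [8], distributed versions [10] of SVRG [9], and minibatch-prox [11]. Closest to our algorithm is the work of Novoselov et al. [12]. They accelerate on Moreau envelopes of mini-batches and obtain a term of order $1/(bD^2)$, up to logarithms, when all sample losses share a minimizer. We use these envelopes together with the gradient correction of [8], [9], and need no common minimizer. To remove privacy noise we adapt the localization of Feldman, Koren and Talwar [13]. Doubly exponential parameter schedules, which we also use, appear in non-private variance reduction [14].

Published multi-round lower bounds for convex optimization restrict the algorithm to an oracle or a span condition [15], [16], [12]. Those in [16], [12] lose a squared logarithm of the number of workers. For unrestricted locally private protocols, Dagan and Feldman [17] treated one round and left several rounds open. Our construction splits a chain function among samples, following [15], [18], and hides the chain by pointer chasing, which was used for local privacy in [19]. We add secret sharing [20] so that no mini-batch can move far along the chain.

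## 3 System Models and Problem Statement

### 3.1 Stochastic Optimization

The task is to minimize a finite function $f(x)=\mathbb E_{\xi\sim\mathcal P}F(x,\xi)$ over $\mathbb R^d$. Each $F(\cdot,\xi)$ is convex and differentiable. A minimizer $x^*$ lies in a known ball $\mathcal X=\{x:\|x-x_0\|\le R\}$. We write $\mathcal E(x)=f(x)-f(x^*)$. Norms are Euclidean.

**Assumption 1.** For all $x,y,\xi$:

- (Bounded gradient) $\|\nabla F(x,\xi)\|\le G$.
- (Bounded variance) $\mathbb E_\xi\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$, where $0<\sigma\le G$.
- (Lipschitz gradient) $\|\nabla F(x,\xi)-\nabla F(y,\xi)\|\le L\|x-y\|$.

### 3.2 Asynchronous Updates

At iteration $t=1,\dots,T$, the Cloud server receives one upload $Z_t$. An edge computes it from a mini-batch $\mathcal B_t$ of $b$ samples and from the server state as it was $\tau_t$ iterations earlier. Thus $Z_t$ is a randomized function of $\mathcal B_t$, of $Z_1,\dots,Z_{t-\tau_t-1}$, and of shared randomness. A *protocol* is any choice of these functions, together with a rule that computes an output $\hat x$ from the uploads and the shared randomness.

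**Assumption 2.**

- (Independence) All $bT$ samples are independent draws from $\mathcal P$.
- (Delay) The delays are fixed in advance. For a known integer $\tau\ge1$, at least $T/2$ iterations have $\tau_t<\tau$. We call these iterations *prompt*.

The bounded-delay assumption of [1] gives this with $\tau=\tau_{max}+1$. The *cyclic* delays $\tau_t=\min\{t,\tau\}-1$ describe $\tau$ edges of equal speed.

### 3.3 Adversary Model

As in [1], the Cloud server and the other edges follow the protocol but may inspect everything they receive. Each upload must therefore protect its own mini-batch.

## 4 Differential Privacy

**Definition 1** ([21]). A protocol is *$(\varepsilon,\delta)$-private* if, for every $t$, every fixed history and shared randomness, all mini-batches $\mathcal B,\mathcal B'$ differing in one sample, and every event $A$,
$$\Pr[Z_t\in A\mid\mathcal B]\le e^\varepsilon\Pr[Z_t\in A\mid\mathcal B']+\delta .$$

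Each sample enters one upload, so the whole transcript then satisfies $(\varepsilon,\delta)$-DP.

**Definition 2.** The *sensitivity* of a vector statistic is the largest change, in norm, caused by replacing one sample.

A statistic of sensitivity at most $\Delta$ is released with additive noise $\Delta\eta$. Here $\eta$ is independent of everything else, $\mathbb E\eta=0$ and $\mathbb E\|\eta\|^2=\nu^2$. Two standard choices are as follows.

- The density proportional to $e^{-\varepsilon\|\eta\|}$, used in [1], gives $(\varepsilon,0)$-DP with $\nu^2=d(d+1)/\varepsilon^2$.
- Gaussian noise gives $(\varepsilon,\delta)$-DP for $\varepsilon<1$ with $\nu^2=2d\ln(1.25/\delta)/\varepsilon^2$ [21].

In the notation of [1], put
$$\Delta S=2G/b,\qquad \Delta_b=\sigma^2/b+\nu^2\Delta S^2 .$$
The value $\nu^2=2/\varepsilon^2$ written in [1] is the one for $d=1$. The analysis there holds for any centered noise of finite variance, so we compare bounds at equal $\nu$.

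## 5 Single-Stage Algorithm with Differential Privacy

### 5.1 APU: Asynchronous Proximal Updates

**Requests.** The Cloud server keeps one request open at a time. A request names a statistic and a number $n$ of answers. Each edge evaluates the statistic named in the state it received, adds noise, and uploads the result. The server discards answers to closed requests, and closes the current request by averaging its first $n$ answers.

After the first $\tau-1$ iterations of a request, every prompt upload answers it. Hence a request uses at most $n+\tau$ prompt iterations. The delays alone decide which uploads are accepted, so the answers to a request are conditionally independent and identically distributed.

**Proximal gradients.** Fix an anchor $y$ and an estimate $\hat g$ of $\nabla f(y)$. Define the corrected loss
$$H(x,\xi)=F(x,\xi)-\langle\nabla F(y,\xi)-\hat g,\,x\rangle .$$
Given a center $c\in\mathbb R^d$ and a step $\gamma>0$, an edge solves
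$$\phi_{\mathcal B}(c)=\min_{x\in\mathcal X}\Big\{\frac1b\sum_{\xi\in\mathcal B}H(x,\xi)+\frac{\|x-c\|^2}{2\gamma}\Big\}.\tag{1}$$
Let $p_{\mathcal B}$ be the minimizer. We call $(c-p_{\mathcal B})/\gamma$ the *proximal gradient* at $(c,\gamma)$. It is released with noise $2\Delta S\,\eta$. An ordinary mini-batch gradient is released with noise $\Delta S\,\eta$.

We use the sequence
$$\rho_j=8^j\,2^{2^j-1},\qquad\text{for which}\quad \rho_0=1,\quad \rho_{j+1}/\rho_j^2=16\cdot8^{-j},\quad \rho_j\ge2^{2^j}\ \ (j\ge1).\tag{2}$$

We also use Lan's accelerated method AC-SA [22]. Let $\Phi$ be convex with $\beta$-Lipschitz gradient, and suppose each query returns a fresh unbiased gradient estimate of variance at most $V_0$. With $N$ queries, AC-SA returns $c\in\mathcal X$ such that
$$\mathbb E\Phi(c)-\min_{\mathcal X}\Phi\le C_0\big(\beta R^2/N^2+R\sqrt{V_0/N}\big),\tag{3}$$
where $C_0$ is a universal constant.

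**Algorithm 1: $\mathrm{APU}(y,N,\bar\gamma,J)$.** Set $m=N\tau$ and $\gamma=\min\{\bar\gamma,R\sqrt{m/\Delta_b}\}$.

1. *Anchor.* Request $m$ mini-batch gradients at $y$, and let $\hat g$ be their average.
2. *Accelerate.* Run AC-SA for $N$ queries with $\beta=1/\gamma$ and $V_0=4\Delta_b/\tau$. Answer a query at $c$ by averaging $\tau$ proximal gradients at $(c,\gamma)$. Call the output $c_0$.
3. *Localize.* Put $\gamma_j=\gamma/\rho_j$. For $j=0,\dots,J-1$, let $\bar g_j$ be the average of $\lceil N/2^j\rceil\tau$ proximal gradients at $(c_j,\gamma_j)$, and set $c_{j+1}=c_j-\gamma_j\bar g_j$.
4. Return $c_J$.

The number of prompt iterations used is at most
$$(N+1)\tau+2N\tau+(2N+2J)\tau\le(6N+2J)\tau.\tag{4}$$

Both privacy and accuracy rest on a standard perturbation bound. Let $\varphi,\hat\varphi$ be differentiable and $1/\gamma$-strongly convex, with minimizers $p,\hat p$ over $\mathcal X$. Put $e=\nabla\hat\varphi(p)-\nabla\varphi(p)$. Then
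$$\|\hat p-p\|\le\gamma\|e\|,\qquad \hat\varphi(\hat p)\ge\hat\varphi(p)-\gamma\|e\|^2/2.\tag{5}$$
Indeed, $\langle\nabla\varphi(p),\hat p-p\rangle\ge0$ gives
$$\hat\varphi(\hat p)\ge\hat\varphi(p)+\langle e,\hat p-p\rangle+\|\hat p-p\|^2/(2\gamma).$$
This implies the second claim. Adding $\hat\varphi(p)\ge\hat\varphi(\hat p)+\|\hat p-p\|^2/(2\gamma)$ gives the first.

**Theorem 1.** *Any sequence of calls to APU is $(\varepsilon,\delta)$-private.*

*Proof.* A mini-batch gradient has sensitivity at most $\Delta S$. Replacing one sample changes the gradient of the objective in (1) by at most $4G/b$ at every point. By (5), $p_{\mathcal B}$ moves by at most $4G\gamma/b$. So the proximal gradient has sensitivity at most $2\Delta S$ for every $\gamma$. ∎

### 5.2 Convergence Analysis of APU

For fixed $y$ and $\hat g$, let
$$h(x)=\mathbb E_\xi H(x,\xi),\qquad V(x)=\mathbb E_\xi\|\nabla H(x,\xi)-\nabla h(x)\|^2,\qquad \Phi(c)=\mathbb E_{\mathcal B}\,\phi_{\mathcal B}(c).$$
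Step 2 minimizes $\Phi$. The first lemma relates $\Phi$ to $h$.

**Lemma 1.** *The function $\Phi$ is convex with $1/\gamma$-Lipschitz gradient, and the proximal gradient is an unbiased estimate of $\nabla\Phi(c)$. If $p$ minimizes $h(x)+\|x-c\|^2/(2\gamma)$ over $\mathcal X$, then*
$$\mathbb E\|p_{\mathcal B}-p\|^2\le\frac{\gamma^2V(p)}b,\qquad h(p)\le\Phi(c)+\frac{\gamma V(p)}{2b},\qquad\Phi(x^*)\le h(x^*).\tag{6}$$
*Moreover, for every $x$,*
$$V(x)\le\min\big\{4\sigma^2,\ 4L(\mathcal E(x)+\mathcal E(y))\big\}.\tag{7}$$

*Proof.* See Appendix A.1. ∎

**Lemma 2.** *There is a universal constant $C_1$ such that, with*
$$W=C_1\bigg(\frac{R^2}{\bar\gamma N^2}+R\sqrt{\frac{\Delta_b}{N\tau}}\bigg),$$
*the output of $\mathrm{APU}(y,N,\bar\gamma,J)$, for $N,J\ge1$, satisfies the following.*

*(i) If $\rho_J\ge bG^2/\sigma^2$, then $\mathbb E\,\mathcal E(c_J)\le W+41\bar\gamma\sigma^2/b$.*

*(ii) If $\rho_J\ge b$ and $\theta:=\bar\gamma L/b\le1/80$, then $\mathbb E\,\mathcal E(c_J)\le4W+160\,\theta\,\mathcal E(y)$.*

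*Proof.* See Appendix A.2. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. Put $J=\lceil\log_2\log_2(4bG^2/\sigma^2)\rceil$ and $N=\lfloor T/(24\tau)\rfloor$, and suppose $T\ge24J\tau$. Then $\mathrm{APU}(x_0,N,R\sqrt b/(\sigma N),J)$ ends within $T$ iterations, and its output satisfies*
$$\mathbb E f(\hat x)-f(x^*)\le C\bigg(\frac{\sigma R\,\tau}{\sqrt b\,T}+R\sqrt{\frac{\Delta_b}T}\bigg)$$
*for a universal constant $C$.*

*Proof.* By (4), at most $T/2$ prompt iterations are needed. Apply Lemma 2(i), using (2) and $N\ge T/(48\tau)$. ∎

**Remark 1.** Neither this algorithm nor its bound uses $L$. Since $\Delta_b\ge\sigma^2/b$, staleness up to $\sqrt T$ does not change the order of the bound, however large $L$ is. For Lipschitz losses, the gradient method of [2] has staleness term $GR\sqrt{\tau/T}$.

## 6 Multi-Stage Algorithm for Asynchronous Federated Learning

### 6.1 Basic Idea

A larger step $\gamma$ makes $\Phi$ smoother, but it increases the bias $\gamma V/b$ in (6). By (7), $V$ shrinks as the anchor improves. We therefore use the output of each stage as the anchor of the next. This allows $\gamma$ to reach order $b/L$, which is $b$ times the usual learning rate.

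With so large a step, privacy noise can raise the objective considerably in directions of high curvature. Step 3 of APU removes this excess. It runs only once per stage, and both it and the sequence of stages follow the schedule (2). The overhead is therefore an additive $O(J^2)$ requests, with $J$ doubly logarithmic.

### 6.2 Multi-Stage APU (MAPU)

**Algorithm 2: MAPU.** Set $J=\lceil\log_2\log_2(4bT^2/\tau^2)\rceil$, $N=\lfloor T/(48\tau)\rfloor$ and $y_J=x_0$. For $i=J-1,\dots,0$, compute
$$y_i=\mathrm{APU}\Big(y_{i+1},\ \lceil N/2^i\rceil,\ \frac{b\,\rho_i}{160L\,\rho_{i+1}},\ J\Big).$$
Return $\hat x=y_0$.

**Theorem 3 (main result).** *There is a universal constant $C$ with the following property. Let Assumptions 1 and 2 hold, and let $T\ge C\tau(\log_2\log_24b)^2$. Then MAPU is $(\varepsilon,\delta)$-private, ends within $T$ iterations, and satisfies*
$$\mathbb E f(\hat x)-f(x^*)\le C\bigg(\frac{LR^2\tau^2}{b\,T^2}+R\sqrt{\frac{\Delta_b}T}\bigg).$$

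*Proof.* See Appendix A.3. ∎

**Remark 2.** Treat $L,R,G,\sigma$ as constants. The table lists each staleness term and the largest order of $\tau$ for which it stays below the sampling error $1/\sqrt{bT}$.

| Method | Staleness term | Tolerated staleness |
|---|---|---|
| AUDP [1] | $\tau^2\log T/T$ | $(T/b)^{1/4}/\sqrt{\log T}$ |
| Delayed SGD [4] | $\tau/T$ | $(T/b)^{1/2}$ |
| Asynchronous mini-batching [2] | $\tau^2/T^2$ | $T^{3/4}b^{-1/4}$ |
| MAPU, in the range of Theorem 3 | $\tau^2/(bT^2)$ | $T^{3/4}b^{1/4}$ |

Larger mini-batches reduce the tolerated staleness in the earlier bounds and increase it in ours.

**Remark 3.** If the edges have different privacy levels, one may use the largest $\Delta_b$, as in [1]. Under cyclic delays, every request receives equally many answers from each edge. Weighting the answers inversely to their values of $\Delta_b$ then gives Theorems 2 and 3 with the harmonic mean of these values. The proofs use only Jensen's inequality and the variance of each average, so they are unchanged.

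**Remark 4.** Each upload is still one vector in $\mathbb R^d$. The added cost is local: we assume that the edge solves (1) exactly. In MAPU this is a strongly convex problem with condition number at most $1+b$.

## 7 Lower Bounds

Without privacy, the edges could upload their samples and staleness would cost nothing. Under privacy, its cost cannot be avoided by any protocol of Section 3.2.

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Consider cyclic delays, and put*
$$D=\lceil T/\tau\rceil,\qquad \ell=\min\big\{2b,\ \lceil\log_2(128(D+1))\rceil\big\}.$$
*Suppose $\delta\le1/(32bDT)$ and $d\ge CbD^4\ell^3\big(b+\ln((2+\varepsilon)T)\big)$. Then there is a loss $F$ such that, for every $(\varepsilon,\delta)$-private protocol, some distribution satisfying the conditions of Section 3.1 gives*
$$\mathbb E f(\hat x)-f(x^*)\ge c\min\Big\{\frac{LR^2}{b\,\ell^2D^2},\ \frac{\sigma R}{\sqrt b\,\ell D}\Big\}.$$

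*Proof.* See Appendix A.4. ∎

For fixed $b$, $D$ and $\varepsilon$, this bound does not decrease with the number $\tau$ of edges, and the required dimension grows only as $\log\tau$. In that dimension the noise term tends to zero as $\tau$ grows, so Theorem 4 does not follow from a statistical lower bound.

The noise term is known to be necessary in closely related models [6], [23]. For completeness we prove this in ours, using the Fisher information argument of [23].

**Theorem 5.** *Let $\sigma=G$, $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$. For any delays, the worst-case expected error of every $(\varepsilon,\delta)$-private protocol is at least a universal constant times*
$$\min\Big\{GR,\ LR^2,\ \frac{GR}{\sqrt{bT}}+\frac{GR\sqrt d}{b\varepsilon\sqrt T}\Big\}.$$

*Proof.* See Appendix A.5. ∎

**Remark 5.** Suppose the conditions of Theorems 3–5 hold, with $\varepsilon<1$ and $\delta>0$. Use Gaussian noise, and choose whichever of $x_0$, APU and MAPU has the best guarantee. It follows that the minimax error has order
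$$\min\bigg\{GR,\ LR^2,\ \ \min\Big\{\frac{LR^2\tau^2}{bT^2},\frac{GR\tau}{\sqrt b\,T}\Big\}+\frac{GR}{\sqrt{bT}}+\frac{GR\sqrt d}{b\varepsilon\sqrt T}\bigg\},$$
up to a factor $\ell^2$ in the staleness term and $\sqrt{\ln(1/\delta)}$ in the privacy term.

## 8 Conclusion

Uploading noisy proximal gradients divides the best known staleness term of private AFL by the mini-batch size, and changes the noise term by only a constant factor. In high dimension the resulting staleness bound is optimal among all private protocols up to $O(\min\{b,\log(T/\tau)\}^2)$. We have not closed this remaining gap. Our results also do not settle low dimensions, runs with $T\ll\tau(\log\log b)^2$, or protocols that reuse samples across uploads.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Each $\phi_{\mathcal B}$ is the Moreau envelope of a closed convex function. It is therefore convex, and its gradient $(c-p_{\mathcal B})/\gamma$ is $1/\gamma$-Lipschitz. These gradients are uniformly bounded on bounded sets, so we may differentiate under the expectation. This proves the first assertion.

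Apply (5) with $\varphi(x)=h(x)+\|x-c\|^2/(2\gamma)$ and with $\hat\varphi$ the objective in (1). The point $p$ does not depend on $\mathcal B$. Hence $\mathbb E\|e\|^2=V(p)/b$ and $\mathbb E\hat\varphi(p)\ge h(p)$, which gives the first two inequalities in (6). Taking $x=c=x^*$ in (1) gives the third.

Finally, $V(x)$ is the variance of $\nabla F(x,\xi)-\nabla F(y,\xi)$, so it is at most $4\sigma^2$. Convexity and smoothness give
$$\|\nabla F(x,\xi)-\nabla F(x^*,\xi)\|^2\le2L\big(F(x,\xi)-F(x^*,\xi)-\langle\nabla F(x^*,\xi),x-x^*\rangle\big).$$
The right side has mean $2L\mathcal E(x)$, because $\nabla f(x^*)=0$. Using this at $x$ and at $y$ proves (7). ∎

### A.2 Proof of Lemma 2

For $0\le j<J$, let $p_j$ minimize $h(x)+\|x-c_j\|^2/(2\gamma_j)$ over $\mathcal X$. Define
$$\bar V=\max_{j<J}\mathbb EV(p_j)\le4\sigma^2,\qquad u_j=\frac{\mathbb E\|c_{j+1}-p_j\|^2}{2\gamma_{j+1}} .$$

*Anchor.* Put $\omega=\hat g-\nabla f(y)$. Then $h=f+\langle\omega,\cdot\rangle$ and $\mathbb E\|\omega\|^2\le\Delta_b/m$. Since $p_j,x^*\in\mathcal X$,
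$$\mathbb E\,\mathcal E(p_j)\le\mathbb E[h(p_j)-h(x^*)]+2R\sqrt{\Delta_b/m}.\tag{8}$$

*Acceleration.* Condition on $\hat g$. By (6) and (7), a noisy proximal gradient has variance at most $4\sigma^2/b+4\nu^2\Delta S^2=4\Delta_b$. So (3) applies to $\Phi$, and (6) gives
$$\mathbb E[h(p_0)-h(x^*)]\le C_0\Big(\frac{R^2}{\gamma N^2}+2R\sqrt{\Delta_b/m}\Big)+\frac{\gamma\bar V}{2b}.\tag{9}$$

*Localization.* The point $c_{j+1}$ is an average of at least $m/2^j$ local minimizers, plus independent centered noise. By Jensen's inequality and (6),
$$\mathbb E\|c_{j+1}-p_j\|^2\le\gamma_j^2\big(\bar V/b+4\cdot2^j\Delta_b/m\big).$$
By (2), $\gamma_j^2/(2\gamma_{j+1})=8^{1-j}\gamma$. Therefore
$$\sum_{j<J}u_j\le\frac{64\gamma\bar V}{7b}+\frac{43\gamma\Delta_b}m.\tag{10}$$
For $j+1<J$, comparing $p_{j+1}$ with the feasible point $p_j$ gives
$$\mathbb E[h(p_{j+1})-h(p_j)]\le u_j.\tag{11}$$

The choice of $\gamma$ ensures
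$$\frac{\gamma\Delta_b}m\le R\sqrt{\Delta_b/m},\qquad\frac{R^2}{\gamma N^2}\le\frac{R^2}{\bar\gamma N^2}+R\sqrt{\Delta_b/m}.$$
Take $C_1=3C_0+45$. Combining (8)–(11), we obtain for every $j<J$
$$\mathbb E\,\mathcal E(p_j)+u_j\le U,\qquad\text{where }U:=W+10\gamma\bar V/b.\tag{12}$$

*Part (i).* Let $z=c_J-p_{J-1}$. Since $f$ is $G$-Lipschitz,
$$\mathcal E(c_J)\le\mathcal E(p_{J-1})+\frac{\|z\|^2}{2\gamma_J}+\frac{\gamma_JG^2}2 .$$
Take expectations and use (12), $\bar V\le4\sigma^2$ and $\gamma_JG^2\le\gamma\sigma^2/b$.

*Part (ii).* By (7) and (12), $\bar V\le4L(U+\mathcal E(y))$. Hence $U\le W+40\theta(U+\mathcal E(y))$. As $40\theta\le1/2$, this gives $U\le2W+80\theta\mathcal E(y)$.

Smoothness and the inequality $\|\nabla f(x)\|^2\le2L\mathcal E(x)$ give
$$\mathcal E(c_J)\le2\mathcal E(p_{J-1})+L\|z\|^2 .$$
Since $\gamma_JL\le b/\rho_J\le1$, we have $L\,\mathbb E\|z\|^2\le2u_{J-1}$. By (12), $\mathbb E\,\mathcal E(c_J)\le2U$. ∎

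### A.3 Proof of Theorem 3

Privacy follows from Theorem 1.

For $T/\tau\ge2$ we have $J\le1+\log_2\log_2(4b)+\log_2\log_2(T^2/\tau^2)$. For large enough $C$, the hypothesis therefore implies $T/\tau\ge48J^2$. In particular, $N\ge T/(96\tau)$. By (4), the number of prompt iterations needed is at most
$$\sum_{i<J}\big(6\lceil N/2^i\rceil+2J\big)\tau\le(12N+8J^2)\tau\le T/2 .$$

Put $e_i=\mathbb E\,\mathcal E(y_i)$, $A=LR^2/(bN^2)$ and $B=R\sqrt{\Delta_b/(N\tau)}$. By (2), $\rho_J\ge bN^2$. Stage $i$ has $\theta=\rho_i/(160\rho_{i+1})\le1/80$. Applying Lemma 2(ii) conditionally on $y_{i+1}$ gives
$$e_i\le\frac{\rho_i}{\rho_{i+1}}e_{i+1}+4C_1\Big(160\,\frac{\rho_{i+1}}{\rho_i}\,4^iA+2^{i/2}B\Big).$$
Divide by $\rho_i$ and use (2):
$$\frac{e_i}{\rho_i}\le\frac{e_{i+1}}{\rho_{i+1}}+4C_1\,2^{-i}(2560A+B).$$
Sum over $i$. Since $e_J\le LR^2/2$, we have $e_J/\rho_J\le A/2$, and so
$$e_0\le A/2+8C_1(2560A+B).$$
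Substituting $N\ge T/(96\tau)$ finishes the proof. ∎

### A.4 Proof of Theorem 4

Take $x_0=0$ and put $k=D+1$. Say that upload $t$ belongs to *round* $\lceil t/\tau\rceil$. Under cyclic delays, an upload depends only on uploads of earlier rounds.

We build a chain of $k$ hidden pointers. Steps 1–3 show that an accurate model nearly identifies the last pointer. Steps 4 and 5 show that $D$ rounds do not suffice to find it.

**Step 1: a colored array.** We need an $n\times\ell$ array colored with $2b$ colors, and an integer $s\le n/(16k)$, such that:

- each color fills exactly $n\ell/(2b)$ cells;
- any set of at most $b$ colors covers at most $s$ complete rows.

If $\ell=2b$, take $n=1$, $s=0$ and one row containing every color.

Otherwise $2^\ell\ge128k$. Take $s=2b$ and $n=16ks$. Color the columns independently, each uniformly among the colorings that use all colors equally often. A given set of $b$ colors covers $s$ given rows with probability at most $2^{-\ell s}$. A union bound gives failure probability at most
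$$\binom{2b}b\binom ns2^{-\ell s}\le\big(2\cdot16ek\cdot2^{-\ell}\big)^s\le(e/4)^s<1 .$$
So the array exists.

**Step 2: the distribution.** Put $\Psi=2^b\sqrt{1+\varepsilon}$ and $q_0=\lceil(64k^2T^2\Psi)^2\rceil$. Choose a prime $q\in[q_0,2q_0]$. Then $q>n$.

An *entry* is a pair $(r,u)\in\{1,\dots,k\}\times\mathbb F_q$. Independently for each entry, draw:

- a uniform polynomial $w_{r,u}$ over $\mathbb F_q$ of degree at most $s$;
- for each row $j$, values $\zeta_{r,u}(j,1),\dots,\zeta_{r,u}(j,\ell)\in\mathbb F_q$, uniform subject to having sum $w_{r,u}(j)$.

These draws form the *instance*. Define $\pi_r(u)=w_{r,u}(0)$, and define the pointers by $v_0=0$ and $v_r=\pi_r(v_{r-1})$. The maps $\pi_r$ are independent uniform functions.

A color's *share* of an entry consists of the values $\zeta_{r,u}(j,i)$ in the cells of that color. The shares have the following secrecy property.

> **(S)** The shares of $(r,u)$ held by any set of at most $b$ colors are jointly independent of $\pi_r(u)$.

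Indeed, an incompletely covered row shows only independent uniform values. The complete rows reveal at most $s$ evaluations of $w_{r,u}$ at nonzero points, and these are independent of $w_{r,u}(0)$.

Given the instance, a sample $\xi$ consists of a uniform color, independent fair bits $\beta_{r,u}$, and that color's share of every entry with $\beta_{r,u}=1$.

**Step 3: the loss.** Let $\kappa=1/(32k\ell)$ and $d_0=\lceil8\kappa^{-2}\ln q\rceil$. Choose unit vectors $e_{u,p}\in\mathbb R^{d_0}$, indexed by $(u,p)\in\mathbb F_q^2$, whose pairwise inner products are at most $\kappa$ in absolute value. Random sign vectors have this property with positive probability, by Hoeffding's inequality.

The model $x$ has a block $x_{r,j,i}\in\mathbb R^{d_0}$ for each level $r$ and cell $(j,i)$. This uses $kn\ell d_0\le d$ coordinates, and the loss ignores the others. Put $a=R/\sqrt{kn\ell}$ and $x_{[r]}=(x_{r,j,\ell})_{j\le n}$.

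For $u'\in\mathbb F_q$ and a polynomial $w$ of degree at most $s$, define the unit vector
$$E_{u',w}=n^{-1/2}\,(e_{u',w(j)})_{j\le n}.$$
Distinct polynomials agree at no more than $s$ points. So for distinct pairs $(u',w)$, these vectors have inner product at most $s/n+\kappa\le1/8$. Define
$$\alpha(u;z)=n^{-1/2}\max_{u',\,w:\ w(0)=u}\langle E_{u',w},z\rangle .$$
This function is convex and $n^{-1/2}$-Lipschitz in $z$, and does not depend on the instance. Write $\alpha_r(u)=\alpha(u;x_{[r]})$ for $r\ge1$, and $\alpha_0(u)=a\,\mathbf 1\{u=0\}$.

With $\zeta=\zeta_{r,u}(j,i)$, define the convex functions
$$g^u_{r,j,1}(x)=\alpha_{r-1}(u)-\langle e_{u,\zeta},x_{r,j,1}\rangle-(s/n+2\kappa)a,$$
$$g^u_{r,j,i}(x)=\max_{p\in\mathbb F_q}\big\{\langle e_{u,p},x_{r,j,i-1}\rangle-\langle e_{u,p+\zeta},x_{r,j,i}\rangle\big\}-2\kappa a\qquad(i\ge2).$$
Let $\Pi$ be the projection onto the centered ball of radius $a\sqrt n$, and set
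$$F^0(x,\xi)=\frac{\sqrt n}{4b}\|x_{[k]}-\Pi x_{[k]}\|+\sum_{r=1}^k\ \sum_{(j,i)\text{ of the color of }\xi}\max\Big\{0,\max_{u:\,\beta_{r,u}=1}g^u_{r,j,i}(x)\Big\}.$$
This is nonnegative, convex in $x$, and determined by $x$ and $\xi$. We check three further properties.

*(a) Lipschitz constant.* The double sum has $M=kn\ell/(2b)$ terms. A subgradient of one term has a part on $x_{r,j,i}$ and a part on preceding blocks.

The parts of the first kind have norm at most 1 and lie in distinct blocks, so their sum has norm at most $\sqrt M$. The parts of the second kind with $i\ge2$ also have norm at most 1, and lie in distinct blocks outside the last column. At each level, the $n_1\le n$ terms with $i=1$ contribute squared norm at most $n_1^2/n\le n_1$ on $x_{[r-1]}$. So the parts of the second kind also sum to a vector of norm at most $\sqrt M$.

Since $\sqrt n/(4b)\le\sqrt M$, the function $F^0(\cdot,\xi)$ is $3\sqrt M$-Lipschitz.

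*(b) A zero of the loss.* Define the *true label* of block $(r,j,i)$ as
$$\Big(v_{r-1},\ \sum_{i'\le i}\zeta_{r,v_{r-1}}(j,i')\Big).$$
Let each block of $x^*$ be $a$ times the vector with its true label. Then $\|x^*\|=R$.

Consider $g^u_{r,j,i}(x^*)$ with $i\ge2$. If $(u,p)$ is the true label of the preceding block, the two inner products cancel. Otherwise their difference is at most $2\kappa a$.

Now let $i=1$. If $u=v_{r-1}$, then $\alpha_{r-1}(u)\le a$ and the inner product equals $a$. Otherwise $\alpha_{r-1}(u)\le(s/n+\kappa)a$ and the inner product is at least $-\kappa a$.

So every $g^u_{r,j,i}(x^*)\le0$. Also $\|x^*_{[k]}\|=a\sqrt n$. Hence $F^0(x^*,\xi)=0$ almost surely.

*(c) Small loss locates $v_k$.* For each $(r,j,i)$, the function $g^{v_{r-1}}_{r,j,i}$ appears in $F^0$ with probability $1/(4b)$. Choosing the true label in each maximum and telescoping along the rows gives
$$\sum_{j,i}g^{v_{r-1}}_{r,j,i}(x)\ge n\big[\alpha_{r-1}(v_{r-1})-\alpha_r(v_r)-(s/n+2\kappa\ell)a\big].$$
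Sum over $r$, using $k(s/n+2\kappa\ell)\le1/8$ and the Lipschitz bound on $\alpha$:
$$\mathbb E_\xi F^0(x,\xi)\ge\frac n{4b}\Big[\frac{7a}8-\alpha(v_k;\Pi x_{[k]})\Big].$$
Let $\mathcal L(x)=\{u:\alpha(u;\Pi x_{[k]})>a/2\}$. Then
$$v_k\notin\mathcal L(x)\quad\Longrightarrow\quad\mathbb E_\xi F^0(x,\xi)\ge\frac{3na}{32b}.\tag{13}$$
If $\mathcal L(x)$ has $l\ge1$ elements, summing their maximizing vectors $E_{u',w}$ gives $l/2<\sqrt{l+l^2/8}$. Hence $|\mathcal L(x)|<8$.

Finally, put $\Lambda=\sqrt b\,k\ell$ and $\Gamma=\min\{\sigma,LR/(48\Lambda)\}$. Define
$$F^1=\frac{\Gamma}{3\sqrt M}F^0,\qquad F(x,\xi)=\min_z\Big\{F^1(z,\xi)+\frac L2\|z-x\|^2\Big\}.$$
By the standard properties of Moreau envelopes, $F(\cdot,\xi)$ is convex and $\Gamma$-Lipschitz, has $L$-Lipschitz gradient, and satisfies
$$\max\{0,F^1-\Gamma^2/(2L)\}\le F\le F^1 .$$
So Assumption 1 holds, and $x^*$ minimizes $f$ with $f(x^*)=0$.

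We will show that, over the random instance and the run of the protocol,
$$\Pr[v_k\in\mathcal L(\hat x)]\le1/2.\tag{14}$$
Given (14), inequality (13) yields
$$\mathbb Ef(\hat x)\ge\frac12\cdot\frac{\sqrt2\,\Gamma R}{32\Lambda}-\frac{\Gamma^2}{2L}\ge\frac{\Gamma R}{48\Lambda}-\frac{\Gamma R}{96\Lambda}=\frac{\Gamma R}{96\Lambda}.$$
Some fixed instance then has at least this error. Since $k\le2D$, the theorem follows.

**Step 4: a private upload is insensitive to most entries.** Fix the shared randomness and the colors of all samples, which are independent of the instance. To *delete* an entry from a sample means to set its bit to zero.

Fix also the instance, an iteration $t$, and the history visible to it. Let $\mu$ be the law of $Z_t$, and let $\mu^e$ be its law when entry $e$ is deleted from all $b$ samples. We claim that there are numbers $\psi_t(e)\ge0$ with
$$\mathrm{TV}(\mu,\mu^e)\le\psi_t(e)+2b\delta,\qquad\sum_e\psi_t(e)^2\le\Psi^2,\tag{15}$$
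which depend only on the visible history and on the shares belonging to the colors in $\mathcal B_t$.

First fix all samples except the $i$-th. Let $Q_\beta$ be the law of the upload when that sample has bit vector $\beta$. By privacy, the measure $\min\{Q_\beta,e^\varepsilon Q_0\}$ has mass at least $1-\delta$. Add a multiple of $Q_0$ to obtain a probability measure $Q'_\beta$. Then
$$\mathrm{TV}(Q_\beta,Q'_\beta)\le\delta,\qquad Q'_\beta\le(e^\varepsilon+1)Q_0 .$$
Let $\beta$ be uniform and $Z'\sim Q'_\beta$. Because the bits are independent, their mutual informations with $Z'$ satisfy
$$\sum_eI(\beta_e;Z')\le I(\beta;Z')\le\ln(e^\varepsilon+1)\le1+\varepsilon .$$
Let $\psi^{(i)}(e)$ be the total variation distance between the law of $Z'$ and its law given $\beta_e=0$. This event has probability $1/2$, so Pinsker's inequality gives $\psi^{(i)}(e)^2\le I(\beta_e;Z')$. Thus $\|\psi^{(i)}\|_2\le\sqrt{1+\varepsilon}$. Deleting $e$ from the $i$-th sample changes the true law of the upload by at most $\psi^{(i)}(e)+2\delta$.

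Now delete $e$ from the samples one at a time. At step $i$, the other samples are conditioned on $i-1$ specified bits being zero, an event of probability $2^{1-i}$. This step therefore changes the law by at most $2^{i-1}\mathbb E\psi^{(i)}(e)+2\delta$, where the expectation is over the unconditioned bits of the other samples. Put
$$\psi_t(e)=\sum_{i=1}^b2^{i-1}\,\mathbb E\psi^{(i)}(e).$$
The triangle inequality gives both parts of (15). The construction uses only the visible history and the shares of the colors in $\mathcal B_t$.

**Step 5: one pointer per round.** For an upload $t$ in round $r$, put
$$X_t=\sum_{r'=r+1}^k\psi_t(r',v_{r'-1}).$$
Call $t$ *bad* if $X_t>1/(8kT)$. Define the following events.

- For $r\le D$, $\mathsf B_r$ is the event that round $r$ is the first round with a bad upload.
- $\mathsf B_k$ is the event that no upload is bad and $v_k\in\mathcal L(\hat x)$.

These events cover the event in (14). Each $\mathsf B_r$ is determined by the instance and the uploads of rounds before $r$.

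Let $\Pr_r$ describe the experiment in which entry $(r,v_{r-1})$ is deleted from every sample in rounds before $r$. Couple it with the real experiment on the same instance, using a maximal coupling for each upload while the histories agree. By (15), an upload before round $r$ that is not bad causes the first disagreement with probability at most $1/(8kT)+2b\delta$. On $\mathsf B_r$, no upload before round $r$ is bad. Therefore
$$\Pr[\mathsf B_r]\le\Pr\nolimits_r[\mathsf B_r]+\frac1{8k}+2bT\delta.\tag{16}$$

Fix an upload $t$ in round $r\le D$, and work under $\Pr_r$. Condition on:

- the draws of all entries other than $(r,v_{r-1})$;
- the shares of $(r,v_{r-1})$ belonging to the colors in $\mathcal B_t$;
- the uploads of rounds before $r$.

This determines $\psi_t$. The earlier uploads were generated without the deleted entry, and $\mathcal B_t$ has at most $b$ colors. By (S), $v_r$ is still uniform.

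For $r'>r$, let $\lambda_{r'}$ be the conditional law of $v_{r'-1}$. It is the image of the uniform law under $\pi_{r'-1}\circ\dots\circ\pi_{r+1}$, which is the identity when $r'=r+1$. Two independent uniform points coincide with probability $1/q$, and each random map merges two distinct points with probability $1/q$. So $\mathbb E_r\|\lambda_{r'}\|_2^2\le k/q$. The Cauchy–Schwarz inequality and (15) now give
$$\mathbb E_rX_t\le\Psi k/\sqrt q .$$
By Markov's inequality and the choice of $q$,
$$\sum_{r\le D}\Pr\nolimits_r[\mathsf B_r]\le T\cdot8kT\cdot\frac{\Psi k}{\sqrt q}\le\frac18 .$$

Under $\Pr_k$, the pointer $v_k$ is uniform and independent of $\hat x$. Hence $\Pr_k[\mathsf B_k]\le8/q\le1/8$. Summing (16) over $r$, and using $2bkT\delta\le1/8$, proves (14). ∎

### A.5 Proof of Theorem 5

Take $x_0=0$, and put
$$g=G/2,\qquad I_0=\min\{4bd/3,\ 20b^2\varepsilon^2\},\qquad\chi=\min\big\{1/2,\ LR/g,\ \sqrt{d/(TI_0)}\big\},\qquad\lambda=g\chi/R.$$
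Let $\xi\in\{\pm1\}^d$ have independent coordinates with mean vector $\vartheta\in[-\chi,\chi]^d$. Let $\Omega(x)=\lambda\|x\|^2/2$ on $\mathcal X$, and $\Omega(x)=\lambda R(\|x\|-R/2)$ outside. The loss
$$F(x,\xi)=\Omega(x)-g\langle\xi,x\rangle/\sqrt d$$
satisfies Assumption 1, with minimizer $x^*=R\vartheta/(\chi\sqrt d)\in\mathcal X$. Put $\hat\vartheta=\sqrt d\,\nabla\Omega(\hat x)/g$. Since $\nabla f$ is $\lambda$-Lipschitz,
$$\mathcal E(\hat x)\ge\frac{\|\nabla f(\hat x)\|^2}{2\lambda}=\frac{gR}{2\chi d}\|\hat\vartheta-\vartheta\|^2.\tag{17}$$

Fix the history of one upload $Z$. The score $S_i$ of its $i$-th sample has independent centered coordinates, each bounded by 2 and of variance at most $4/3$. The score of $Z$ is $Y(Z)=\mathbb E[\sum_iS_i\mid Z]$. The trace of its Fisher information is
$$I=\mathbb E\|Y(Z)\|^2=\sum_i\mathbb E\langle Y(Z),S_i\rangle ,$$
and $I\le4bd/3$ by Jensen's inequality.

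The law of $Z$ given its $i$-th sample and the marginal law of $Z$ satisfy the privacy inequality in both directions. Let $Z'$ be a copy of $Z$ independent of the mini-batch. We have $\mathbb E\langle Y(Z'),S_i\rangle=0$ and $|\langle Y,S_i\rangle|\le4bd$. Treating positive and negative parts separately gives
$$\mathbb E\langle Y(Z),S_i\rangle\le(e^\varepsilon-1)\,\mathbb E|\langle Y(Z'),S_i\rangle|+8bd\delta\le(e^\varepsilon-1)\sqrt{4I/3}+8bd\delta .$$
Summing over $i$ and solving for $I$,
$$I\le\tfrac43b^2(e^\varepsilon-1)^2+16b^2d\delta\le20b^2\varepsilon^2 .$$
By the chain rule, the Fisher information of the transcript has trace at most $TI_0$.

Give the coordinates of $\vartheta$ independent priors with density $\chi^{-1}\cos^2(\pi z/(2\chi))$ on $[-\chi,\chi]$. Each prior has Fisher information $\pi^2/\chi^2$. The likelihood is polynomial in $\vartheta$, so the van Trees inequality [24] applies and gives
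$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{d^2}{TI_0+d\pi^2/\chi^2}\ge\frac{d\chi^2}{11}.$$
By (17), the expected error is at least $gR\chi/22$, which has the stated order. ∎
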